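# Open Walks: The Complete Laws of Feature Covariance Tests for Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalised Covariance Measure (GCM) and its tail-sensitive extension GFCM replace conditional independence by the vanishing of finitely many residual covariances, a relation called $\Phi$-independence. We determine everything that a causal DAG implies about these covariances. We show (i) that two conditioning sets always give the same GCM effect exactly when they leave the same walks open; (ii) that scale and quantile effects obey similar equalities, indexed by Markov boundaries; and (iii) that these equalities and the zeros at $d$-separations are the only constraints. For GCM and default GFCM, every array satisfying them is attained exactly by a smooth, positive distribution faithful to the DAG. This gives a complete set of rules for $\Phi$-independence on each DAG, and shows that there are no rules when the DAG is unrestricted. It also identifies every skeleton that PC can return. A recently stated guarantee against spurious edges holds precisely for DAGs with no unshielded non-collider. All results concern population quantities.

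## 1 Introduction

The PC algorithm (Spirtes et al., 2000) reads a graph off a table of conditional independence statements. This works because conditional independence obeys rules that $d$-separation mirrors. The tests placed inside PC usually measure something weaker. GCM (Shah and Peters, 2020) measures an expected conditional covariance. GFCM (Averin et al., 2026) adds covariances of scale and quantile residuals, so that edges acting through the tails become visible.

Averin et al. treat the joint vanishing of these effects, $\Phi$-independence, as an independence model in its own right. They prove that PC is consistent when this relation coincides with $d$-separation. They also state that otherwise PC returns a subgraph of the true skeleton, and converges to an object they call the $\Phi$-CPDAG.

This raises a prior question. **Which laws does $\Phi$-independence obey?** More generally, what does the true DAG imply about the numbers that GFCM estimates?

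Existing theory covers one query at a time. An effect vanishes at a $d$-separation, and is nonzero in some model otherwise. PC, however, compares many conditioning sets, so the joint behaviour of the effects matters. In Gaussian models the effects are tied together by many polynomial identities and inequalities. To our knowledge, it has not been determined which of these ties survive nonparametrically, even for GCM. We answer the question for every DAG and every finite quantile grid.

**Contributions.**

1. **A quantitative form of $d$-separation** (Proposition 1). The expected conditional covariance depends on the conditioning set only through the set of open walks. The criterion is necessary as well as sufficient, and can be checked in linear time. Ordinary $d$-separation is the case of no open walk.

2. **The exact range of the effects** (Theorem 1). For GCM and default GFCM, the attainable arrays form an explicit linear space. There are no further equations, no inequalities, and no constraints linking different pairs of variables. Faithfulness, positivity and smoothness add none.

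3. **The laws of $\Phi$-independence** (Corollary 1). Given the DAG, each of the three test configurations we consider obeys one rule beyond $d$-separation. Without a given DAG, every pattern of statements occurs.

4. **Consequences inside PC** (Corollaries 2 and 3). We characterise all possible output skeletons, which corrects Corollary 1 of Averin et al. We also show that recovering the $\Phi$-skeleton can require exponentially many queries on a known tree of degree three.

Section 2 fixes notation and Section 3 introduces the graphical invariants. Section 4 states the results and Section 5 gives examples. Sections 6 and 7 cover related work and scope. The longer proofs are in the appendix.

## 2 Preliminaries

**Graphs and walks.** Let $G$ be a DAG on $V=\{1,\dots,p\}$. We write $\mathrm{An}(A)$ for $A$ together with its ancestors. A *walk* is a sequence of vertices in which consecutive ones are adjacent. Any vertex may be repeated, including an endpoint. An interior occurrence is a *collider* if both neighbouring edges point into it.

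A walk is *$S$-open* if all its collider occurrences lie in $S$ and all its other occurrences lie outside $S$. Vertices $i,j\notin S$ are $d$-separated by $S$, written $i\perp_d j\mid S$, exactly when no $S$-open walk joins them (Shachter, 1998). A distribution is *Markov* to $G$ if $d$-separation implies conditional independence, and *faithful* if the converse also holds.

**Features and effects.** Let $X=(X_v)_{v\in V}$ have a law $P$ with a Lebesgue density and finite second moments. Fix a finite grid $\mathcal T\subset(0,1)$. For $v\notin S$, the GFCM features are

$$
\begin{aligned}
e_v(S)&=X_v-\mathbb E[X_v\mid X_S],\\
c_v(S)&=|e_v(S)|-\mathbb E\big[|e_v(S)|\mid X_S\big],\\
r_{\tau,v}(S)&=\tau-\mathbf 1\{X_v\le Q_\tau(X_v\mid X_S)\},
\end{aligned}
$$

where $Q_\tau$ is the conditional quantile. Each has mean zero given $X_S$. Put $\Phi=\{e,c\}\cup\{r_\tau:\tau\in\mathcal T\}$, and call the features other than $e$ *higher features*. The *effect array* $\beta(P)$ has entries

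$$
\beta^{\phi\psi}_{ij}(S)=\mathbb E[\phi_i(S)\,\psi_j(S)],\qquad i<j,\quad S\subseteq V\setminus\{i,j\},\quad \phi,\psi\in\Phi .
$$

**$\Phi$-independence.** We consider three configurations. *GCM* uses only the pair $(e,e)$. *Default GFCM* uses all pairs with at least one $e$. *Full GFCM* uses all pairs. We write $i\perp_\Phi j\mid S$ when every effect used by the configuration vanishes. The *$\Phi$-skeleton* joins $i$ and $j$ when this happens for no $S$.

**The PC algorithm.** The skeleton phase starts from the complete graph. In round $\ell=0,1,\dots$ it removes $i-j$ if $i\perp_\Phi j\mid S$ for some set $S$ of $\ell$ current neighbours of $i$, or of $j$. Our statements hold for any processing order within a round.

## 3 Methods

### 3.1 Open walks

Let $W_{ij}(S)$ be the set of $S$-open walks from $i$ to $j$. It can be infinite, but Algorithm 1 reduces it to a finite invariant.

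> **Algorithm 1: canonical conditioning set for $(i,j,S)$**
> 1. Let $C$ be the set of vertices that occur as colliders on walks in $W_{ij}(S)$.
> 2. Let $N$ consist of $i$, $j$ and all vertices that occur as non-colliders on these walks.
> 3. Return $S^*=\mathrm{An}(\{i,j\}\cup C)\setminus N$.

One Bayes-ball search from $i$ and one from $j$ find the arrow marks with which each vertex can be reached. These marks determine $C$ and $N$, so the algorithm runs in linear time.

For $k\notin S\cup\{i,j\}$, we call the passage between $S$ and $S\cup\{k\}$ an *elementary move* if $k\perp_d i\mid S$ or $k\perp_d j\mid S$.

### 3.2 Keys of the effects

A higher feature is built around a conditional mean or quantile, so it can change with $S$ even when the open walks do not. The relevant invariant is the Markov boundary

$$
\partial_vS=\{k\in S:\ v\not\perp_d k\mid S\setminus\{k\}\}.
$$

We attach a *key* to each entry of the effect array.

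| feature of $i$ | feature of $j$ | key of $S$ |
|---|---|---|
| $e$ | $e$ | $W_{ij}(S)$ |
| $e$ | higher | $\partial_jS$ |
| higher | $e$ | $\partial_iS$ |
| higher | higher | $(\partial_iS,\partial_jS)$ |

Every key determines $W_{ij}(S)$, by Lemma 1 in the appendix.

**Definition 1.** $\mathcal L_G$ is the linear space of arrays $b$ such that, for every $(i,j,\phi,\psi)$, the entry $b^{\phi\psi}_{ij}(S)$ depends on $S$ only through its key, and is zero when $i\perp_d j\mid S$.

### 3.3 Prescribing an array

The main task is to build a distribution with a given array in $\mathcal L_G$. We run many independent finite Bayesian networks on $G$ in parallel.

Networks of a first kind belong to a pair of vertices. Each produces a covariance for exactly one value of $W_{ij}(S)$. Networks of a second kind belong to a single vertex $v$. They move its conditional mean and quantiles in a way that lets its higher features respond to $\partial_vS$.

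We then encode all the states at $v$ in one real variable. This gives the desired array up to a small error, which a fixed point argument removes.

## 4 Theoretical properties

### 4.1 Invariance

**Proposition 1 (Open-walk criterion).** *For $S,T\subseteq V\setminus\{i,j\}$, the following are equivalent.*

*(a) $W_{ij}(S)=W_{ij}(T)$.*

*(b) $S^*=T^*$.*

*(c) A sequence of elementary moves joins $S$ to $T$.*

*(d) For every distribution Markov to $G$, on any state spaces, and all square-integrable $f(X_i)$ and $g(X_j)$,*

$$
\mathbb E\,\mathrm{Cov}\big(f(X_i),g(X_j)\mid X_S\big)=\mathbb E\,\mathrm{Cov}\big(f(X_i),g(X_j)\mid X_T\big).
$$

Part (d) also covers one-hot features of categorical variables and fixed kernel features.

### 4.2 The attainable effects

**Theorem 1 (Exact range).** *Let $G$ be a DAG and $\mathcal T$ a finite grid.*

*(i) If $P$ is Markov to $G$, then $\beta(P)\in\mathcal L_G$.*

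*(ii) There is $\varepsilon=\varepsilon(G,\mathcal T)>0$ with the following property. Let $b\in\mathcal L_G$ have all quantile–quantile entries at most $\varepsilon$ in absolute value. Then $b=\beta(P)$ for some $P$ that is Markov and faithful to $G$ and has a strictly positive $C^\infty$ density on a cube.*

Some bound on quantile–quantile entries is unavoidable, since those features are bounded. GCM and default GFCM do not use these entries. For them, the attainable arrays are therefore exactly those allowed by Definition 1, with arbitrary signs and magnitudes.

The theorem also covers hidden variables. One discards the entries that mention a hidden vertex.

### 4.3 The laws of $\Phi$-independence

For each pair $i<j$, let $\mathcal I_{ij}$ be a family of subsets of $V\setminus\{i,j\}$. Call the collection *realisable on $G$* if some $P$, Markov and faithful to $G$, has $i\perp_\Phi j\mid S$ exactly when $S\in\mathcal I_{ij}$.

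**Corollary 1 (Complete rules).** *A collection is realisable on $G$ if and only if each $\mathcal I_{ij}$ contains all sets that $d$-separate $i$ and $j$, and is closed under the following rule.*

- *GCM: if $T\in\mathcal I_{ij}$ and $W_{ij}(S)=W_{ij}(T)$, then $S\in\mathcal I_{ij}$.*
- *Default GFCM: if $T,T'\in\mathcal I_{ij}$, $\partial_iS=\partial_iT$ and $\partial_jS=\partial_jT'$, then $S\in\mathcal I_{ij}$.*
- *Full GFCM: the preceding rule, restricted to $T=T'$.*

*On a complete DAG, all $2^{\binom p2 2^{p-2}}$ collections are realisable.*

*Proof.* Necessity follows from Theorem 1(i), because either boundary determines the open walks.

For sufficiency we specify an array in $\mathcal L_G$, leaving unmentioned entries at zero, and apply Theorem 1(ii). For GCM, take $b^{ee}_{ij}(S)=\mathbf 1\{S\notin\mathcal I_{ij}\}$. For full GFCM, use the same formula for $b^{cc}_{ij}$. For default GFCM, let $b^{ce}_{ij}(S)$ be $0$ if $\partial_iS=\partial_iT$ for some $T\in\mathcal I_{ij}$, and $1$ otherwise. Define $b^{ec}_{ij}$ in the same way using $\partial_j$.

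A complete DAG has no $d$-separations. It therefore has no elementary moves, and $\partial_vS=S$. All the rules are then vacuous. ∎

Thus $\Phi$-independence satisfies no universal implication between distinct pairwise statements. In particular, it need not be the separation relation of any DAG.

### 4.4 Running inside PC

An *unshielded non-collider* is a path $i-k-j$ with $i,j$ non-adjacent and $k$ not a collider. The next two results hold for all three configurations.

**Corollary 2 (All outputs of PC).** *An undirected graph $H$ is the skeleton returned by PC for some $P$ Markov and faithful to $G$ if and only if no edge $i-j$ of $H$ has endpoints $d$-separated in $G$ by a set of $H$-neighbours of $i$, or by a set of $H$-neighbours of $j$.*

*Consequently, PC avoids spurious edges for all such $P$ if and only if $G$ has no unshielded non-collider.*

*Proof.* Neighbourhoods only shrink. A surviving edge has therefore been tested against every subset of each final neighbourhood, which proves necessity.

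Conversely, give each non-edge of $H$ zero effects throughout. Give each edge of $H$ effects equal to $\varepsilon$ at every set that does not $d$-separate its endpoints, and zero at the others. This array is in $\mathcal L_G$. Round $0$ produces $H$, and the stated condition prevents any later deletion.

If $i-k-j$ is an unshielded non-collider, the graph whose only edge is $i-j$ satisfies the condition. This edge is spurious.

Suppose instead that $G$ has no such triple. The endpoints of any edge of $H$ are joined in $G$ by a collider-free path. Take a shortest one. If it contained consecutive vertices $a,b,c$, then $a$ and $c$ would be adjacent. When the triple is a chain, acyclicity gives the shortcut the same direction. When it is a fork, the shortcut adds no arrowhead at $a$ or $c$. Either way there is a shorter collider-free path. So the path is a single edge of $G$. ∎

The guarantee in Corollary 1 of Averin et al. therefore fails for every other DAG, even under ordinary faithfulness. Their consistency theorem, which assumes $\Phi$-faithfulness, is unaffected.

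The $\Phi$-skeleton itself is always a subgraph of the true skeleton. No polynomial-query modification of PC can compute it.

**Corollary 3 (Query lower bound).** *For every $m\ge1$ there is a directed tree $G$ on $2m+2$ vertices, of maximum degree at most three, with the following property. Any deterministic algorithm that finds the $\Phi$-skeleton of every $P$ Markov and faithful to $G$ makes at least $2^m$ queries in the worst case. This holds even if $G$ is known and a query $(i,j,S)$ returns the exact effects.*

*Proof.* Take $i\to j\to h_1\to\dots\to h_m$, with a leaf $h_l\to k_l$ for each $l$. For $S\subseteq\{k_1,\dots,k_m\}$, the walk from $i$ down to $k_l$ and back to $j$ is open exactly when $k_l\in S$. These sets therefore give $2^m$ different values of $W_{ij}$.

Let $P_0$ have all effects equal to $\varepsilon$, except at $d$-separations. Let $P_S$ have the same array, except that the effects of $(i,j)$ vanish at every $T$ with $W_{ij}(T)=W_{ij}(S)$. These distributions exist by Theorem 1. The edge $i-j$ is in the $\Phi$-skeleton of $P_0$ and of no $P_S$. When run on $P_0$, the algorithm must therefore query each of the $2^m$ classes. ∎

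## 5 Worked examples

### 5.1 Walks cannot be replaced by paths

In $1\to2\to3$, the only path between $1$ and $2$ is open given both $\emptyset$ and $\{3\}$. The walk $1\to2\to3\leftarrow2$ is open only given $\{3\}$. Accordingly, $\beta^{ee}_{12}(\emptyset)$ and $\beta^{ee}_{12}(\{3\})$ can be any two real numbers. The GCM arrays of this chain fill a five-dimensional space. Those of the collider $1\to2\leftarrow3$ fill a three-dimensional one.

### 5.2 A law that conditional independence lacks

Consider $k\to i\leftarrow h\to j\leftarrow l$.

| $S$ | $W_{ij}(S)$ | $\partial_iS$ | $\partial_jS$ |
|---|---|---|---|
| $\emptyset$ | $\{i\leftarrow h\to j\}$ | $\emptyset$ | $\emptyset$ |
| $\{k\}$ | same | $\{k\}$ | $\emptyset$ |
| $\{l\}$ | same | $\emptyset$ | $\{l\}$ |
| $\{k,l\}$ | same | $\{k\}$ | $\{l\}$ |

GCM estimates the same number in all four rows. Default GFCM satisfies

$$
i\perp_\Phi j\mid\{k\}\ \text{ and }\ i\perp_\Phi j\mid\{l\}
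\quad\Longleftrightarrow\quad
i\perp_\Phi j\mid\emptyset\ \text{ and }\ i\perp_\Phi j\mid\{k,l\}.
$$

Conditional independence violates this law. For a counterexample, take independent random signs $X_k,X_h,X_l$, with $X_i=X_kX_h$ and $X_j=X_hX_l$. For full GFCM, the four statements are unconstrained.

### 5.3 PC can return the complement of the skeleton

The failures in Corollary 2 need not involve weak dependence. Let $X_0$ be uniform on $[0,1]$. For $k=1,\dots,m$, let $X_k=\cos(20\pi X_0)+\epsilon_k$, with independent Gaussian errors. Use the default grid $\{0.1,0.5,0.9\}$.

At $S=\emptyset$, every feature of $X_0$ is affine on each interval $(l/10,(l+1)/10)$. For any feature of $X_k$, its conditional mean given $X_0$ integrates to zero on each such interval and is symmetric about the midpoint. All effects between $X_0$ and $X_k$ therefore vanish, and round $0$ deletes every true edge.

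For distinct leaves $k,k'$ and any set $S$ of other leaves,

$$
\beta^{ee}_{kk'}(S)=\mathbb E\,\mathrm{Var}\big(\cos(20\pi X_0)\mid X_S\big)>0 .
$$

PC thus keeps every edge between leaves. Its output is the complement of the true star.

## 6 Related Work

The closest precedent for Proposition 1 is confounding equivalence (Pearl and Paz, 2014), which decides when two sets give the same adjustment formula. There, the sets must both be admissible or share a Markov boundary. Our functional is different, and it admits equalities between non-separating sets that share neither boundary (Section 5.2). A single elementary move is just the tower property. The new points are that these moves generate all equalities, and that no other constraints exist.

Geiger and Pearl (1990) and Meek (1995) proved completeness of $d$-separation, and Boeken et al. (2024) showed that faithfulness is typical in nonparametric classes. These results describe which individual dependences can be present. Theorem 1 prescribes the values of all effects at once. The Gaussian case is much more rigid. Zero patterns satisfy the gaussoid axioms (Lněnička and Matúš, 2007), and the graph forces determinantal identities (Sullivant et al., 2010). A universality result in a similar spirit, for the Bayes risks of feature subsets, is due to Cover and Van Campenhout (1977).

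The gap between vanishing average covariances and conditional independence goes back to Daudin (1980). Bergen et al. (2026) discuss it for current tests. It is also known that one wrong deletion can make PC retain a false edge (Spirtes et al., 2000; Colombo and Maathuis, 2014). Ramsey et al. (2006), Teh et al. (2024) and Faltenbacher et al. (2025) study when PC is correct and how it errs. Corollary 2 determines which skeleton errors these particular population tests can produce.

The proofs use several established devices. Supporting a distribution on one connecting path comes from the completeness proofs above. Combining witnesses by independent products appears in Geiger and Pearl (1993). Encoding labels while preserving finitely many integrals is an elementary case of purification (Dvoretzky et al., 1951). Shah and Peters (2020) also store information in the fine structure of a continuous variable.

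## 7 Discussion

A DAG constrains the GCM and default GFCM effects in two ways: it sets some to zero, and it makes some equal. The equalities identify redundant queries and give testable implications of a candidate graph. Every other aspect of the array is free. Guarantees for discovery with these tests must therefore come from assumptions on the effects or on the mechanisms, since ordinary faithfulness places no restriction on the array.

**Limitations.**

- The results concern population effects. We make no finite-sample claims and report no simulations.
- The theorem prescribes covariances. In the general construction they can be very small relative to the residual variances, so the range of the normalised effects remains open.
- The constructed regression functions are smooth but need not be additive. Restricted mechanism classes can obey further laws.
- Theorem 1(ii) uses continuous variables. For a fixed number of categories, the equalities of Proposition 1 still hold, but we do not claim that they are the only constraints.

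# Appendix

## A Invariance

A *network* is a random vector $\omega=(\omega_v)_{v\in V}$ with finite state spaces whose law factorises according to $G$. It is *positive* if every joint state has positive probability. The *product* of several networks runs them independently and lists their states at each vertex. It is again a network. For a function $h$ of $\omega$, write $h_S=\mathbb E[h\mid\omega_S]$.

**Lemma 1 (Boundaries).** *We have $i\perp_d S\setminus\partial_iS\mid\partial_iS$ and $W_{ij}(S)=W_{ij}(\partial_iS)$.*

*Proof.* Suppose a $\partial_iS$-open walk from $i$ visits $S\setminus\partial_iS$. Cut it at the first such vertex $k$. The result is $(S\setminus\{k\})$-open, so $k\in\partial_iS$, a contradiction. This proves the separation, and shows that every $\partial_iS$-open walk from $i$ is $S$-open.

Conversely, take an $S$-open walk from $i$. Cutting at the first visit to any of its colliders shows that this collider lies in $\partial_iS$. The walk is therefore $\partial_iS$-open. ∎

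Let $w$ be a walk with $r$ collider occurrences. They split the other occurrences into $r+1$ nonempty runs. Draw independent uniform signs $\sigma_0,\dots,\sigma_r$. Give each occurrence in run $l$ the value $\sigma_l$, and give the collider between runs $l-1$ and $l$ the value $\sigma_{l-1}+\sigma_l$. Let $\omega_v$ list the values at the occurrences of $v$.

Each run has a unique source, where its sign can be drawn. Every other value is a function of values held by parents. Thus $\omega$ is a network, which we call the *walk network* of $w$.

**Lemma 2 (Walk networks).** *Let $R\subseteq V$.*

*(i) If the occurrences lying in $R$ are exactly the colliders, then*

$$
\mathbb E\,\mathrm{Cov}(\sigma_0,\sigma_r\mid\omega_R)=(-1/2)^r,\qquad \mathbb E\big[(\sigma_0)_R^2\big]=1-2^{-r}.
$$

*(ii) If they are the colliders and the last occurrence, then $\mathbb E[(\sigma_0)_R^2]=1$.*

*(iii) If $R$ contains neither endpoint and $w$ is not $R$-open, then $\mathrm{Cov}(\sigma_0,\sigma_r\mid\omega_R)=0$.*

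*Proof.* With probability $2^{-r}$ all collider values are zero. In that event $\sigma_0$ remains uniform and $\sigma_r=(-1)^r\sigma_0$. Otherwise the collider values determine every sign. This proves (i). The collider values together with $\sigma_r$ always determine $\sigma_0$, which proves (ii).

For (iii), the values at the occurrences form a Bayesian network on a path, oriented as $w$ is. Colliders have no proper descendants in that graph. The observed occurrences therefore block the path. ∎

**Proof of Proposition 1.** Write $W=W_{ij}$. We first show that, for $k\notin R\cup\{i,j\}$,

$$
W(R)=W(R\cup\{k\})\iff k\perp_d i\mid R\ \text{ or }\ k\perp_d j\mid R. \tag{1}
$$

Suppose $k\perp_d i\mid R$. A walk from $i$ that is open for either set cannot visit $k$, as one sees by cutting at the first visit. The two walk sets therefore agree. The argument for $j$ is symmetric.

If neither separation holds, join $R$-open walks from $i$ to $k$ and from $k$ to $j$, each visiting $k$ once. The result is open for exactly one of $R$ and $R\cup\{k\}$. This proves (1), and hence (c)⇒(a).

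Next we join $S$ to $S^*$ by elementary moves. Let $C,N$ be as in Algorithm 1, and put $A=\mathrm{An}(\{i,j\}\cup C)$.

*Deleting vertices outside $A$.* Every vertex on a walk is an ancestor of an endpoint or of a collider. Let $A'\supseteq A$ be closed under taking ancestors. All walks in $W(S)$ and in $W(S\cap A')$ lie within $A'$, where the two conditioning sets agree. So $W(S\cap A')=W(S)$. Shrink $A'$ from $V$ to $A$, one vertex at a time in reverse topological order. By (1), this joins $S$ to $S\cap A$ by elementary moves.

*Adding the rest of $A\setminus N$.* Suppose $R\subseteq A\setminus N$ and $W(R)=W(S)$, so that $C\subseteq R$. Let $k\in A\setminus(N\cup R)$. Assume that there are $R$-open walks $w_1$ from $i$ to $k$ and $w_2$ from $k$ to $j$. Take a directed path from $k$ to $\{i,j\}\cup C$.

- If the path meets $R$, follow $w_1$, descend to the first vertex of $R$, return to $k$, and follow $w_2$.
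- If it avoids $R$ and ends at $j$, append it to $w_1$.
- If it avoids $R$ and ends at $i$, reverse it and append $w_2$.

Each case gives a walk in $W(R)$ on which $k$ is a non-collider. This contradicts $k\notin N$. So adding $k$ is an elementary move, and it preserves $W$. Repeating this reaches $A\setminus N=S^*$.

This proves (b)⇒(c). Since $S^*$ depends only on $W(S)$, we also have (a)⇒(b).

For (c)⇒(d), use the identity

$$
\mathbb E\,\mathrm{Cov}(f,g\mid X_R)=\mathbb E[fg]-\mathbb E\big[g\,\mathbb E[f\mid X_R]\big].
$$

If $k\perp_d i\mid R$, adding $k$ leaves $\mathbb E[f\mid X_R]$ unchanged. The other case is symmetric.

Finally, suppose (a) fails. Take a walk that is open for exactly one of $S$ and $T$. Its walk network violates (d), by Lemma 2(i) and (iii). ∎

**Proof of Theorem 1(i).** At a $d$-separation, the two features are conditionally independent and conditionally centred, so their effect is zero. Proposition 1 handles the pair $(e,e)$.

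Any feature $\psi_j(S)$ is determined by $X_j$ and the conditional law of $X_j$ given $X_S$. By Lemma 1, $\psi_j(S)=\psi_j(\partial_jS)$ almost surely. This handles pairs of higher features. Conditional centring also gives

$$
\beta^{e\psi}_{ij}(S)=\mathbb E\big[X_i\,\psi_j(\partial_jS)\big],
$$

and the same holds with $i$ and $j$ exchanged. ∎

## B Attainability

We use two elementary facts.

*Spanning.* Suppose a family of functions on a finite set contains $1$, is closed under products, and separates points. Then it spans all functions on that set, by Lagrange interpolation.

*Perturbation.* Every network is a limit of positive networks, obtained by mixing each kernel with a small uniform component. The quantity $\mathbb E[f_Sg_S]$ is continuous along this limit, because states whose probability tends to zero contribute vanishing terms. Any strict inequality between such quantities therefore also holds in some positive network.

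### B.1 Three lemmas

**Lemma 3 (Pair networks).** *Let $\mathcal W$ be a nonempty value of $W_{ij}$. There are a positive network and functions $f(\omega_i)$, $g(\omega_j)$ such that, for all $S\subseteq V\setminus\{i,j\}$,*

$$
\mathbb E\,\mathrm{Cov}(f,g\mid\omega_S)=\mathbf 1\{W_{ij}(S)=\mathcal W\}.
$$

*Proof.* Let $\mathcal Q$ be the finite set of values of $W_{ij}$, with $\emptyset$ adjoined if it is absent. A positive network with functions $f,g$ defines a function $\chi$ on $\mathcal Q$ by

$$
\chi(W_{ij}(S))=\mathbb E[f_Sg_S],\qquad \chi(\emptyset)=\mathbb E[fg].
$$

This is well defined by Proposition 1 and the Markov property.

Taking $f=g=1$ gives $\chi=1$. The product of two networks, with functions $f_1f_2$ and $g_1g_2$, gives $\chi_1\chi_2$. Two different elements of $\mathcal Q$ differ in some walk, so Lemma 2 and perturbation give a $\chi$ that separates them. Hence the functions $\chi$ span $\mathbb R^{\mathcal Q}$.

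The expected conditional covariances $\chi(\emptyset)-\chi$ therefore span all functions on $\mathcal Q$ that vanish at $\emptyset$. They also form a linear space. Indeed, on a product network, the functions $\lambda_1f_1+\lambda_2f_2$ and $g_1+g_2$ realise the corresponding linear combination. ∎

**Lemma 4 (Boundary networks).** *For each $v$ there are a positive network $\zeta$ and a mean-zero function $U(\zeta_v)$ with the following property. Every function of $\partial_vS$, for $S\subseteq V\setminus\{v\}$, can be written as*

$$
S\mapsto A+\mathbb E[B\,U_S]
$$

*for some constant $A$ and some function $B(\zeta_v)$.*

*Proof.* Take a positive network and functions $h,h'$ of its state at $v$. By Lemma 1, $\mathbb E[h_Sh'_S]$ depends only on $\partial_vS$. As before, these functions include $1$ and are closed under products.

To see that they separate boundaries, let $k\in\partial_vS\setminus\partial_vT$. Take an $(S\setminus\{k\})$-open walk from $v$ to $k$ that visits $k$ once. It must meet the symmetric difference $S\triangle T$, since otherwise it would show that $k\in\partial_vT$. Cut it at its first vertex in $S\triangle T$.

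On the shortened walk, one of $S,T$ contains exactly the colliders. The other also contains the last occurrence. Lemma 2(i) and (ii), with $h=h'=\sigma_0$, separate $S$ from $T$, and perturbation makes the network positive.

Now choose finitely many networks with functions $(h^l,h'^l)$ that span all functions of the boundary. Let $\zeta$ be their product, and put $U=\sum_l(h'^l-\mathbb Eh'^l)$. By independence,

$$
\mathbb E[h^lU_S]=\mathbb E[h^l_Sh'^l_S]-\mathbb Eh^l\,\mathbb Eh'^l .
$$

Together with the constants, these functions span. ∎

From now on, $\tilde h=h-h_S$, with $S$ clear from the context.

**Lemma 5 (Real-valued outputs).** *There is a family of positive step densities $\pi_y$ on an interval $I$, affine in a small parameter*

$$
y=\big(\mu,\nu,\gamma,(u_\tau,\kappa_\tau)_{\tau\in\mathcal T}\big),
$$

*with the following property. Let $y$ be a sufficiently small function of a network $\omega$, and let $Y\mid\omega\sim\pi_y$. Compute the features of $Y$ conditionally on $\omega_S$. Then, omitting the index $\tau$ on $u$ and $\kappa$,*

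$$
\mathbb E[e\mid\omega]=\tilde\mu,\qquad
\mathbb E[c\mid\omega]=\tilde\nu-\mu_S\tilde\gamma,\qquad
\mathbb E[r_\tau\mid\omega]=-\tilde u+\frac{u_S\,\tilde\kappa}{1+\kappa_S}. \tag{2}
$$

*Proof.* Choose $\theta\in(0,1)\setminus\mathcal T$ and put $I=[\theta-1,\theta]$. Let $\pi_0$ equal $\theta/(1-\theta)$ to the left of $0$ and $(1-\theta)/\theta$ to the right. Its mean is $0$, and its quantiles $q_\tau$ are distinct and nonzero.

Choose small disjoint closed intervals $J_0$ and $J_\tau$ in the interior of $I$, centred at $0$ and at the $q_\tau$. The functions

$$
1,\quad x,\quad |x|,\quad \operatorname{sgn}x,\quad \mathbf 1\{x\le q_\tau\}\quad(\tau\in\mathcal T)
$$

are linearly independent on the complement of these intervals. Hence there is a step function $\Delta_y$, linear in $y$, such that:

- $\Delta_y=0$ on $J_0$, and $\Delta_y=\kappa_\tau\pi_0$ on $J_\tau$;
- its integrals over $I$ against the listed functions are $0,\mu,\nu,\gamma,u_\tau$, respectively.

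Put $\pi_y=\pi_0+\Delta_y$. Given $\omega_S$, the density of $Y$ is $\pi_{y_S}$. For small $y$, its mean is $\mu_S\in J_0$, and its $\tau$-quantile is

$$
Q=q_\tau-\frac{u_S}{\pi_0(q_\tau)(1+\kappa_S)}\in J_\tau .
$$

Outside $J_0$ we have $|x-\mu_S|=|x|-\mu_S\operatorname{sgn}x$. Therefore

$$
\mathbb E\big[|Y-\mu_S|\mid\omega\big]=\int|x-\mu_S|\,\pi_0(x)\,dx+\nu-\mu_S\gamma,
$$

$$
\Pr(Y\le Q\mid\omega)=\tau+u-u_S\,\frac{1+\kappa}{1+\kappa_S}.
$$

Centring the first expression given $\omega_S$, and subtracting the second from $\tau$, gives (2). ∎

### B.2 Proof of Theorem 1(ii)

Let $\mathcal A$ index the free coordinates of $\mathcal L_G$. Its elements are tuples $a=(i,j,\phi,\psi,K)$, where $K$ is a key whose set of open walks is nonempty. Identify $\mathcal L_G$ with $\mathbb R^{\mathcal A}$, and let $t\in[-1,1]^{\mathcal A}$.

**Step 1: the latent network.** For each $a$, take the network and functions $f^a,g^a$ of Lemma 3 for the walk set determined by $K$. Also take a positive finite network faithful to $G$. One exists because almost every choice of multinomial parameters is faithful (Meek, 1995). Let $\xi$ be the product of all these networks.

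For each $v$, take a further independent network $\zeta^v$ with its function $U^v$ from Lemma 4. Let $\omega$ be the product of $\xi,\zeta^1,\dots,\zeta^p$. Its law does not depend on $t$.

For $a=(i,j,\phi,\psi,K)$, define $\lambda^a_i(S)=1$ if $\phi=e$. Otherwise let $\lambda^a_i(S)$ indicate that $\partial_iS$ is the boundary recorded in $K$. Define $\lambda^a_j$ in the same way from $\psi$. For $v\notin S$, put

$$
F^\phi_v(S)=\sum_{a=(v,\cdot,\phi,\cdot,\cdot)}t_a\,\lambda^a_v(S)\,f^a+\sum_{a=(\cdot,v,\cdot,\phi,\cdot)}\lambda^a_v(S)\,g^a .
$$

This is a function of $\xi_v$. Different factors of $\xi$ are conditionally independent given $\xi_S$, so Lemma 3 gives

$$
\mathbb E\big[\tilde F^\phi_i(S)\,\tilde F^\psi_j(S)\big]=t^{\phi\psi}_{ij}(S). \tag{3}
$$

Applying Lemma 4 to each $\lambda^a_v$, we can write

$$
F^\phi_v(S)=A^\phi_v+\mathbb E\big[B^\phi_v\,U^v_S\mid\xi\big]. \tag{4}
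$$

Here $A^\phi_v$ is a function of $\xi_v$, and $B^\phi_v$ is a function of $(\xi_v,\zeta^v_v)$. Neither depends on $S$, and both are affine in $t$. We take $B^e_v=0$.

**Step 2: approximate effects.** Given $\omega$, draw $Y_v\sim\pi_{y_v}$ independently over $v$. Omitting the index $v$, the parameters are

$$
\mu=\eta U+\eta^2A^e,\qquad \nu=\eta^2A^c,\qquad \gamma=-\eta B^c,
$$

$$
u_\tau=\eta U-\eta^2A^{r_\tau},\qquad \kappa_\tau=\eta B^{r_\tau},
$$

where $\eta>0$ is small. For now, compute all features conditionally on $\omega_S$. By (2),

$$
\mathbb E[\phi_v(S)\mid\omega]=s_\phi\,\eta\,\tilde U^v+\eta^2\big(\tilde A^\phi_v+\tilde B^\phi_v\,U^v_S\big)+O(\eta^3),
$$

where $s_e=1$, $s_c=0$ and $s_{r_\tau}=-1$. The error is uniform in $t$, $S$ and $\omega$. The left side is a function of $(\xi,\zeta^v)$ alone.

We now average over $\zeta^v$. By independence, conditioning on $\xi$ commutes with conditioning on $\omega_S$. Moreover, $\mathbb E[\tilde U^v\mid\xi]=0$ and $\tilde B\,U_S=\widetilde{B\,U_S}$. So (4) yields

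$$
\mathbb E[\phi_v(S)\mid\xi]=\eta^2\tilde F^\phi_v(S)+O(\eta^3).
$$

For $i\ne j$, the outputs $Y_i,Y_j$ are independent given $\omega$, and the networks $\zeta^i,\zeta^j$ are independent given $\xi$. Using (3),

$$
\mathbb E[\phi_i(S)\psi_j(S)]
=\mathbb E\Big[\mathbb E[\phi_i(S)\mid\xi]\;\mathbb E[\psi_j(S)\mid\xi]\Big]
=\eta^4\big(t^{\phi\psi}_{ij}(S)+O(\eta)\big). \tag{5}
$$

Fix $\eta$ so small that Lemma 5 applies for every $t$, and that the $O(\eta)$ term is at most $1/4$ in absolute value.

**Step 3: making the latent states observable.** For each $v$, cut $I$ into cells. Cut at every jump point of the family $\pi_y$, and at every conditional mean and conditional $\tau$-quantile of $Y_v$ given a value of some $\omega_S$ with $v\notin S$. There are finitely many cut points. Each is continuous in $t$, and we allow them to coincide.

Suppose $\omega_v$ has $M_v$ states. Divide every cell into $2M_v$ equal pieces. Assign to state $m$ the $m$th piece from the left and the $m$th piece from the right. Given $\omega$, draw the $X_v$ independently, with density $M_v\pi_{y_v}$ on the pieces assigned to $\omega_v$ and zero elsewhere. Call the law of $X$ by the name $P_t$.

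Given $\omega$, the variables $X_v$ and $Y_v$ give the same expectation to any function that is affine on each cell. Furthermore, $\omega_v$ is now a function $\ell_v(X_v)$ of the observation. The conditional law of $(\omega,X_{V\setminus S})$ given $X_S$ depends only on $\omega_S$.

It follows that the conditional means, mean absolute residuals and quantiles of $X_v$ given $X_S$ equal those of $Y_v$ given $\omega_S$. Every feature is affine on each cell. Hence the left side of (5) is exactly $\beta^{\phi\psi}_{ij}(S)$ under $P_t$, and

$$
\|\eta^{-4}\beta(P_t)-t\|_\infty\le\tfrac14 . \tag{6}
$$

The law $P_t$ factorises according to $G$. Its kernel at $v$ is

$$
\Pr\big(\omega_v=\ell_v(x_v)\mid\omega_{\mathrm{pa}(v)}=\ell_{\mathrm{pa}(v)}(x_{\mathrm{pa}(v)})\big)\;M_v\;\pi_{y_v(\ell_v(x_v))}(x_v).
$$

These kernels are bounded above and away from zero, uniformly in $t$. They are $L^1$-continuous in $t$, because the ordered cut points are continuous.

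The law $P_t$ is also faithful. Any conditional independence among the $X_v$ implies the same statement for $\omega$. It then holds for the faithful factor of $\xi$, and so is a $d$-separation.

**Step 4: smoothing.** Regard $I$ as a circle. Convolve each kernel, in all its arguments, with a smooth nonnegative approximate identity of width $\delta$. This preserves its bounds and its normalisation. The resulting law $P_{t,\delta}$ is Markov to $G$ and has a smooth positive density on $I^V$. It is $L^1$-continuous in $t$. By compactness, it converges to $P_t$ uniformly in $t$ as $\delta\to0$.

Consider the Markov densities on $I^V$ lying between two fixed positive constants, with the $L^1$ metric. Two properties hold in this class.

- *The map $\beta$ is continuous.* Every convergent sequence has a subsequence along which the conditional densities converge in $L^1$, for almost every conditioning value. The conditional means, mean absolute residuals and unique quantiles then converge. The features converge almost everywhere and are bounded, so the effects converge.
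- *The faithful densities form an open set.* Each of the finitely many conditional independences is an identity $p_{ABS}\,p_S=p_{AS}\,p_{BS}$ between marginal densities. Such identities pass to bounded $L^1$ limits.

By compactness and (6), we can fix $\delta$ so that every $P_{t,\delta}$ is faithful, and so that $\Psi(t)=\eta^{-4}\beta(P_{t,\delta})$ satisfies

$$
\|\Psi(t)-t\|_\infty\le\tfrac12 .
$$

The map $\Psi$ is continuous. By Theorem 1(i), it takes values in $\mathcal L_G$.

**Step 5: exact values.** Put $\varepsilon=\eta^4/2$, and let $b\in\mathcal L_G$ satisfy $\|b\|_\infty\le\varepsilon$. The continuous map

$$
t\longmapsto\eta^{-4}b+t-\Psi(t)
$$

sends the cube $[-1,1]^{\mathcal A}$ into itself. By Brouwer's theorem it has a fixed point, and at that point $\beta(P_{t,\delta})=b$.

Finally, multiply every variable by a constant $L>0$. Each effect is multiplied by $L^n$, where $n\in\{0,1,2\}$ counts its non-quantile features. Suppose only the quantile–quantile entries of $b$ are known to be at most $\varepsilon$. For large $L$, dividing each entry by its factor $L^n$ gives an array in $\mathcal L_G$ of norm at most $\varepsilon$. Realise that array and rescale the variables by $L$. Rescaling preserves the Markov property, faithfulness, positivity and smoothness, and the resulting effect array is $b$. ∎
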